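# Multiclass Learnability Does Not Imply Teachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cheng and Tang [CCT16] proved that the *recursive teaching dimension* (RTD) of a finite binary concept class is bounded by a function of its VC dimension. We study the same question for classes with many labels, where learnability is characterized by the DS dimension, and find that no such bound exists.

For every $k$ we construct a finite class of DS dimension one whose RTD is $k$. Its no-clash teaching dimension is also $k$, so no collusion-free batch teacher does better. Yet the class has a proper sample compression scheme of size two. It has $3^{6^{k-1}}$ concepts, and this growth is necessary: every finite class $\mathcal C$ of DS dimension one satisfies $\mathrm{RTD}(\mathcal C)\le 3\log\log|\mathcal C|+9$.

We also show that the largest RTD of a finite class of DS dimension one and graph dimension at most $g$ is $\Theta(g^2)$. This is the same order as with no restriction on the DS dimension. The lower bound uses the recent binary construction of Chen, Liang and Wang [CLW26].

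## 1 Introduction

A basic question in learning theory is whether a class that can be learned from few random examples can also be taught with few chosen ones. For binary classes the answer is now known. Moran et al. [MSWY15] showed that a finite class $\mathcal C$ of VC dimension $d$ can be taught recursively with $O(d2^d\log\log|\mathcal C|)$ examples. Chen, Cheng and Tang [CCT16] removed the dependence on $|\mathcal C|$, and Hu et al. [HWLW17] reduced the bound to $O(d^2)$. This order was recently shown to be optimal [CLW26, BCIM26, HS26].

Here we consider classes $\mathcal C\subseteq Y^X$ with an arbitrary number of labels. Classes are nonempty, $X$ and $Y$ are finite unless stated otherwise, and logarithms are to base two. A set $T\subseteq X$ is a *teaching set* for $c\in\mathcal C$ if no other concept of $\mathcal C$ agrees with $c$ on $T$. We write $\mathrm{TS}_{\min}(\mathcal C)$ for the smallest size of a teaching set of any concept in $\mathcal C$.

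**Definition 1.** The *recursive teaching dimension* $\mathrm{RTD}(\mathcal C)$ [ZLHZ11] is the least $t$ for which the concepts can be ordered so that each is distinguished from all later ones by at most $t$ points.

A *non-clashing assignment with $M$ messages* gives each $c\in\mathcal C$ a set $T_c\subseteq X$ and a message $m_c\in[M]$, so that no two distinct concepts $c,c'$ with $m_c=m_{c'}$ agree on $T_c\cup T_{c'}$. The least possible value of $\max_c|T_c|$ is denoted by $\mathrm{NCTD}_M(\mathcal C)$.

For $M=1$ this is the *no-clash teaching dimension* $\mathrm{NCTD}$ of Kirkpatrick, Simon and Zilles [KSZ19]. It is a lower bound for every batch teacher that is collusion-free in the sense of Goldman and Mathias [GM96], meaning that further correct examples never change the learner's answer. Indeed, if $c$ and $c'$ agreed on $T_c\cup T_{c'}$, such a learner would have to output both on those examples. An ordering as in Definition 1 gives a non-clashing assignment, so

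$$\mathrm{NCTD}_M(\mathcal C)\le \mathrm{NCTD}(\mathcal C)\le\mathrm{RTD}(\mathcal C).$$

We use two extensions of the VC dimension.

- The *graph dimension* $\mathrm{GD}(\mathcal C)$ [Nat89] is the largest size of a set $Z\subseteq X$ having a labeling $f$ such that every subset of $Z$ equals $\{z\in Z:c(z)=f(z)\}$ for some $c\in\mathcal C$.
- The *DS dimension* $\mathrm{DS}(\mathcal C)$ [DS14] is the largest size of a set $Z$ such that $\mathcal C|_Z$ contains a *pseudo-cube*. This is a finite nonempty set of patterns in which, for every $z\in Z$, each pattern has a neighbor differing from it exactly at $z$.

Brukhim et al. [BCDMY22] proved that a class is PAC learnable if and only if its DS dimension is finite, with a sample bound that does not depend on the number of labels.

DS dimension one has a simple description. For distinct points $z,z'$, let the *pair graph* $G(z,z')$ be the bipartite graph on two copies of $Y$ whose edges are the pairs $(c(z),c(z'))$ for $c\in\mathcal C$. A pseudo-cube on two or more points yields one on exactly two points when the other labels are fixed. On two points, a pseudo-cube exists exactly when the pair graph has a cycle. Thus $\mathrm{DS}(\mathcal C)\le1$ if and only if all pair graphs are forests.

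**Example 2.** For $B\subseteq[n]$, let $c_B(x)=*$ if $x\in B$, and let $c_B(x)=B$ otherwise. This is a form of the Cantor class of [DSBS15, DS14]. Its graph dimension is $n$. Its DS dimension is one, since every vertex of a pair graph other than $*$ has degree at most one. Its RTD is also one: each $c_B$ with $B\ne[n]$ is taught by a single example labeled $B$, and $c_{[n]}$ is placed last.

Pabbaraju [Pab24] used labels private to a single concept to show that learnable multiclass classes need not have bounded sample compression schemes. Such labels make teaching trivial, as the example shows. It is therefore natural to ask whether the theorem of [CCT16] survives with the DS dimension in place of the VC dimension.

### 1.1 Our Results

Our main result (Theorem 6) is that it fails already at DS dimension one. For every $k$ we give a class with

$$\mathrm{DS}(\mathcal C)=1\qquad\text{and}\qquad \mathrm{NCTD}(\mathcal C)=\mathrm{RTD}(\mathcal C)=k.$$

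Every concept has an ordinary teaching set of size $k$, so cooperation between teacher and learner saves nothing in the worst case. For any given $M$, the class can be chosen so that $M$ messages save nothing either. It also has a proper sample compression scheme of size two. As a consequence, there is a countable PAC learnable class on which every collusion-free batch teacher needs unboundedly many examples (Corollary 11).

The construction gives a lower bound of order $\log\log|\mathcal C|$, and we prove a matching upper bound for DS dimension one (Theorem 3). The factor that [CCT16] removed for binary classes is thus the exact order of growth in this setting.

The graph dimension does bound the RTD, by $O(\mathrm{GD}(\mathcal C)^2)$ (Proposition 5). We show that assuming DS dimension one improves this by at most a constant factor (Theorem 12).

Our lower bounds build on the recursion of Hanneke and Shaeiri [HS26] and Chen, Liang and Wang [CLW26]. There a concept places an earlier concept in a home copy of the domain and prescribed concepts in some other copies. The use of a symmetric version to force clashes comes from [HS26]. In the binary setting the VC dimension must grow with the number of levels. We fill the unused copies with a label that names the home, in the spirit of [DSBS15, Pab24]. This label is informative enough to keep every pair graph acyclic through any number of levels, but it settles only one level for the learner.

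## 2 Upper Bounds on the Recursive Teaching Dimension

**Theorem 3.** *Let $\mathrm{DS}(\mathcal C)\le1$, and suppose that $\mathcal C$ uses at most $q\ge2$ labels at each point. Then $\mathrm{RTD}(\mathcal C)\le3\log\log q+9$. In particular, $\mathrm{RTD}(\mathcal C)\le3\log\log|\mathcal C|+9$ when $|\mathcal C|\ge2$.*

Let $Q_0=2$ and $Q_{j+1}=1+\lceil Q_j^2/2\rceil$. The theorem follows from the next lemma.

**Lemma 4.** *If $\mathrm{DS}(\mathcal C)\le1$ and $\mathrm{TS}_{\min}(\mathcal C)\ge3j+1$, then $\mathcal C$ uses at least $Q_j$ labels at some point.*

To deduce the theorem, note that $Q_2=6$ and $Q_{j+1}/2\ge(Q_j/2)^2$. Hence $Q_j\ge2^{2^{j-2}}$ for $j\ge2$. If $t=\mathrm{TS}_{\min}(\mathcal C)\ge7$, take $j=\lfloor(t-1)/3\rfloor$. The lemma gives $j\le2+\log\log q$, so $t\le3j+3\le3\log\log q+9$. The same bound is trivial for $t\le6$. It applies to every subclass, so repeatedly removing an easiest concept gives the required ordering.

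The proof of the lemma chooses a smallest nonempty restriction, as in [Kuh99, MSWY15, CCT16]. We use the minimality to force many different labels at one point.

*Proof of Lemma 4.* For $j=0$ the class has two distinct concepts, and the claim holds. Assume it for $j$, and let $\mathrm{TS}_{\min}(\mathcal C)\ge3j+4$. Fixing $r$ labels lowers $\mathrm{TS}_{\min}$ by at most $r$, provided some concept remains.

Among all nonempty sets of the form

$$F=\{c\in\mathcal C:c(x_1)=y_1,\ c(x_2)=y_2\},$$

choose one of minimum size. By induction, $F$ uses at least $Q_j$ labels at some point $x$. For each such label $y$, the class $\{c\in F:c(x)=y\}$ has $\mathrm{TS}_{\min}\ge3j+1$. It therefore uses at least $Q_j$ labels $y'$ at some point $z_y$. We obtain at least $Q_j^2$ pairs $(y,y')$, each with a set

$$E_{y,y'}=\{c\in\mathcal C:c(x)=y,\ c(z_y)=y'\}.$$

The intersection $E_{y,y'}\cap F$ is a nonempty proper subset of $F$. By the minimality of $F$, there is a concept $c_{y,y'}\in E_{y,y'}\setminus F$. For some $r\in\{1,2\}$, at least half of the pairs satisfy $c_{y,y'}(x_r)\ne y_r$.

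We claim that these pairs give distinct labels at $x_r$. Two distinct pairs prescribe different labels $\alpha\neq\beta$ at a common point $z$: take $z=x$ if their first entries differ, and $z=z_y$ otherwise. Since $z$ is not constant on $F$, we have $z\ne x_r$. Concepts of $F$ supply the edges $(y_r,\alpha)$ and $(y_r,\beta)$ of $G(x_r,z)$. If the two chosen concepts had the same label $\gamma\ne y_r$ at $x_r$, they would supply $(\gamma,\alpha)$ and $(\gamma,\beta)$, closing a cycle.

Counting $y_r$ as well, we find at least $1+\lceil Q_j^2/2\rceil$ labels at $x_r$. □

The bound in terms of the graph dimension follows directly from the binary case.

**Proposition 5.** *Every finite class satisfies $\mathrm{RTD}(\mathcal C)=O(\mathrm{GD}(\mathcal C)^2)$.*

*Proof.* Replace each $c$ by the binary function $(x,y)\mapsto\mathbf 1[c(x)=y]$ on $X\times Y$. A shattered set cannot contain two pairs with the same first entry, so the new class has VC dimension $\mathrm{GD}(\mathcal C)$. By [HWLW17], a finite binary class of VC dimension $d$ has RTD $O(d^2)$. Keep the resulting ordering and replace each pair $(x,y)$ in a teaching set by the point $x$. This works because $c(x)$ determines $\mathbf 1[c(x)=y]$. □

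## 3 Lower Bound on the Worst-Case Recursive Teaching Dimension

A *proper sample compression scheme of size $r$* [LW86] keeps at most $r$ labeled examples from any sample consistent with a concept. From these examples alone, it reconstructs a concept of the class that is consistent with the whole sample.

**Theorem 6.** *Let $k,M\ge1$, and let $N_1$ be the least power of $3$ with $N_1\ge3M$. There is a class $\mathcal C_k$ with $N_1^{6^{k-1}}$ concepts such that:*

1. *$\mathrm{DS}(\mathcal C_k)=1$;*
2. *the smallest teaching set of every concept has size exactly $k$;*
3. *$\mathrm{NCTD}_M(\mathcal C_k)=\mathrm{NCTD}(\mathcal C_k)=\mathrm{RTD}(\mathcal C_k)=k$;*
4. *$\mathcal C_k$ has a proper sample compression scheme of size two.*

We first describe one step of the recursion, in a form general enough for Section 4.

A *table* is a function $F:H\times X\to Y$, whose rows $F(h,\cdot)$ may repeat. Call it *acyclic* if all pair graphs of its set of rows are forests. Let $A$ be a finite set of *addresses*, and let $F_p:H\times X\to Y$ be a table for each $p\in A$. Suppose each $a\in A$ has:

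- a set of *branches* $\mathrm{Br}(a)\subseteq A\setminus\{a\}$;
- an element $t(a,p)\in H$ for each $p\in\mathrm{Br}(a)$;
- its own new label $\langle a\rangle\notin Y$.

The *extension* is the table with rows $(a,h)\in A\times H$, points $(p,x)\in A\times X$, and entries

$$F'\big((a,h),(p,x)\big)=\begin{cases}F_p(h,x)&\text{if }p=a,\\ F_p(t(a,p),x)&\text{if }p\in\mathrm{Br}(a),\\ \langle a\rangle&\text{otherwise.}\end{cases}\tag{1}$$

We call $a$ the *home* of the row. We also allow entries of the second kind to be *erased*, that is, replaced by $\langle a\rangle$, provided the decision depends only on $(a,p,x)$. In every case, rows with the same home $a$ agree outside $\{a\}\times X$.

Say that $a$ *reaches* $p$ if $p=a$ or $p\in\mathrm{Br}(a)$. We need the following condition.

**(U)** For any two distinct addresses $p,p'$ there are $g,g'\in H$ such that every $a$ reaching both satisfies $t(a,p)=g$ when $a\ne p$, and $t(a,p')=g'$ when $a\ne p'$.

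**Lemma 7.** *If every $F_p$ is acyclic and (U) holds, then the extension is acyclic for every choice of erasures.*

*Proof.* Consider distinct points $z=(p,x)$ and $z'=(p',x')$. All rows with a given home $a\notin\{p,p'\}$ contribute the same edge to $G(z,z')$. If this edge has an endpoint $\langle a\rangle$, that endpoint has degree one, since no other home uses the label. Delete all such edges, as they lie on no cycle.

If $p=p'$, every remaining edge belongs to the pair graph of $F_p$ at $x,x'$, which is a forest.

Now let $p\ne p'$. Take $g,g'$ from (U), and put $\alpha=F_p(g,x)$ and $\beta=F_{p'}(g',x')$. The remaining edges are of three kinds:

- Homes outside $\{p,p'\}$ contribute only $(\alpha,\beta)$.
- Home $p$ contributes edges $(y,\beta^*)$ with $y\in Y$, for one fixed $\beta^*\in\{\beta,\langle p\rangle\}$.
- Home $p'$ contributes edges $(\alpha^*,y)$ with $y\in Y$, for one fixed $\alpha^*\in\{\alpha,\langle p'\rangle\}$.

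Suppose $\alpha^*=\alpha$ or $\beta^*=\beta$. Then every edge meets the left vertex $\alpha^*$ or the right vertex $\beta^*$. Two vertices can cover the edges of an even cycle only if they are opposite vertices of a 4-cycle. Such vertices lie on the same side, so there is no cycle.

Otherwise $\alpha^*=\langle p'\rangle$ and $\beta^*=\langle p\rangle$. The star joining $\beta^*$ to the left copy of $Y$ is then disjoint from the star joining $\alpha^*$ to the right copy of $Y$. Adding the one edge $(\alpha,\beta)$ between them creates no cycle. □

To force clashes we want large groups of addresses that all reach one another, subject to (U). We obtain them from an algebraic system of lines, of the kind used to construct graphs without short cycles (see, e.g., [Wen91]).

**Lemma 8.** *Let $\mathbb F$ be a field of odd order $N$. There is a set $A$ of size $N^5$ with, for each $g\in\mathbb F$, a partition of $A$ into "lines of color $g$" of size $N$, such that for distinct $p,p'\in A$:*

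1. *at most one line, of one color, contains both;*
2. *if a line contains both, it contains every other point collinear with each of them;*
3. *if no line contains both, at most one point is collinear with each of them.*

*Proof.* Let $A=\mathbb F^4\times\mathbb F$. Put $e_g=(1,g,g^2,g^3)$ and $\omega(w,w')=w_1w_2'-w_2w_1'$. A *step* of color $g$ and length $s\in\mathbb F$ is the map

$$(w,z)\mapsto\big(w+se_g,\ z+s\,\omega(w,e_g)\big).$$

Since $\omega(e_g,e_g)=0$, steps of the same color compose by adding their lengths. Their orbits have size $N$, and these are the lines of color $g$.

By the Vandermonde determinant, any set of at most four distinct vectors $e_g$ is linearly independent. So in a closed walk of at most four nonzero steps, the lengths of each color sum to zero. In particular, every color used occurs at least twice. A closed walk of two or three steps therefore has a single color, which proves parts 1 and 2.

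For part 3, suppose $a\ne a'$ are both collinear with $p$ and with $p'$. Consider the walk $p,a,p',a',p$. Its first two steps have different colors $g,h$, because $p$ and $p'$ are not collinear. Let their lengths be $s,u\ne0$. The last two steps are a step of color $g$ and length $-s$ and a step of color $h$ and length $-u$, in some order. If the color $h$ comes first, then $a'=a$. If $g$ comes first, the last coordinate changes in total by

$$s\,\omega(w,e_g)+u\,\omega(w+se_g,e_h)-s\,\omega(w+se_g+ue_h,e_g)-u\,\omega(w+ue_h,e_h)=2su(h-g).$$

This is nonzero, so the walk is not closed. Both cases are contradictions. □

We now define the classes. Let $\mathcal C_1$ consist of $N_1$ different labelings of a one-point domain $X_1$.

Given $\mathcal C_i$ on $X_i$, whose size $N_i$ is a power of $3$, identify its concepts with the elements of the field of order $N_i$. Take $A$ from Lemma 8. Let $\mathrm{Br}(a)$ consist of the other points collinear with $a$, and let $t(a,p)$ be the color of the line through $a$ and $p$. Apply (1) with every $F_p$ equal to $\mathcal C_i$ and with no erasures. Explicitly, $\mathcal C_{i+1}$ has domain $X_{i+1}=A\times X_i$ and concepts

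$$c_{a,h}(p,x)=\begin{cases}h(x)&\text{if }p=a,\\ g(x)&\text{if }p\ne a\text{ and a line of color }g\text{ contains }a\text{ and }p,\\ \langle a\rangle&\text{otherwise.}\end{cases}$$

Each home reaches only $1+N_i(N_i-1)<|A|$ addresses, so $c_{a,h}$ uses the label $\langle a\rangle$ somewhere. Thus the function $c_{a,h}$ determines $a$, and then $h$. It follows that $N_{i+1}=N_i^6$.

Lemma 8 gives (U). If $p,p'$ lie on a line of color $g$, every address reaching both lies on that line, and we take $g'=g$. Otherwise at most one address reaches both. By Lemma 7 and induction, every $\mathcal C_i$ has DS dimension at most one. Equality holds because there are at least two concepts. This proves part 1 of Theorem 6.

The teaching bounds rest on one observation.

**(L)** If $\Lambda$ is a line of color $h$, the $N_i$ concepts $c_{a,h}$ with $a\in\Lambda$ all agree on $\Lambda\times X_i$. These groups partition $\mathcal C_{i+1}$.

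**Lemma 9.** *Parts 2 and 3 of Theorem 6 hold.*

*Proof.* For a concept with home $a$, call the points of $\{a\}\times X_i$ *inner* and the other points *outer*.

A teaching set for $c_{a,h}$ contains an outer point, by (L). Its inner points form a teaching set for $h$ in $\mathcal C_i$, since concepts with home $a$ agree elsewhere. Conversely, a teaching set for $h$ in the home copy, together with one point labeled $\langle a\rangle$, teaches $c_{a,h}$. Each level therefore adds exactly one example. This proves part 2 and gives $\mathrm{RTD}(\mathcal C_k)=k$.

Let $\nu_i$ be the least average size of the sets in a non-clashing assignment for $\mathcal C_i$ with $M$ messages. At most $M$ concepts can receive the empty set, so $\nu_1\ge1-M/N_1$.

Take such an assignment for $\mathcal C_{i+1}$. For each fixed home, the inner parts of the sets, with their messages, form a non-clashing assignment for $\mathcal C_i$. Hence the inner parts have average size at least $\nu_i$.

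Within a group from (L), two concepts with the same message and no outer points in their sets would clash. So all but at most $M$ concepts of each group receive an outer point. We conclude that

$$\nu_{i+1}\ge\nu_i+1-M/N_i.$$

Since $N_{i+1}=N_i^6$ and $N_1\ge3M$,

$$\nu_k\ge k-\frac M{N_1}-\sum_{i=1}^{k-1}\frac M{N_i}>k-\frac{3M}{N_1}\ge k-1.$$

Some set therefore has size at least $k$. Thus $k\le\mathrm{NCTD}_M(\mathcal C_k)\le\mathrm{NCTD}(\mathcal C_k)\le\mathrm{RTD}(\mathcal C_k)=k$. □

**Lemma 10.** *Each $\mathcal C_i$ has a proper compression scheme of size two that keeps at least one example of every nonempty sample.*

*Proof.* The empty sample is reconstructed as an arbitrary concept. For $\mathcal C_1$, keep the one example. For the induction step, let $S$ be a nonempty sample consistent with $c_{a,h}\in\mathcal C_{i+1}$, and fix a default $h_0\in\mathcal C_i$. Use the first case that applies.

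1. *$S$ meets the home copy.* Compress the part of $S$ in that copy by the scheme for $\mathcal C_i$. If that scheme reconstructs $h'$, output $c_{a,h'}$.
2. *$S$ contains the label $\langle a\rangle$.* Keep one such example and output $c_{a,h_0}$.
3. *$S$ lies in a single copy $p$.* Then $S$ is consistent with $c_{p,t(a,p)}$. Apply case 1 to this concept.
4. *$S$ meets two noncollinear copies $p,p'$.* Keep one example from each. By Lemma 8 they determine $a$. Output $c_{a,h_0}$.
5. *The copies met by $S$ are pairwise collinear.* By Lemma 8 they lie on one line through $a$, say of color $g$. Keep examples from two different copies. They determine $g$. Output $c_{p,g}$, where $p$ is the first of these two addresses in a fixed order.

Each output is consistent with $S$. This follows from (L) in case 5. In the other cases it follows because concepts with the same home agree outside it.

The kept examples also identify the rule to use. They contain a new label, or lie in one copy, or lie in two copies that are or are not collinear. □

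This completes the proof of Theorem 6. Taking $M=1$ and combining it with Theorem 3, we find that the largest RTD and the largest NCTD among classes of DS dimension one with at most $N$ concepts are both $\Theta(\log\log N)$.

**Corollary 11.** *There is a countable class of DS dimension one, on a countable domain, for which every non-clashing assignment with finitely many messages uses sets of unbounded size.*

*Proof.* Let $\mathcal D_k$ be the class of Theorem 6 with $M=k$, and place these classes on disjoint domains. Extend each concept of $\mathcal D_k$ by a new label $\infty_k$ outside its own domain.

For two points in the same domain, the pair graph gains only isolated edges. For points in different domains, it consists of two disjoint stars and isolated edges. So the union has DS dimension one.

The concepts of $\mathcal D_k$ agree outside their own domain. An assignment with $M$ messages therefore restricts to one for $\mathcal D_k$. For every $k\ge M$, it uses a set of size at least $k$. □

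## 4 Lower Bound in Terms of the Graph Dimension

**Theorem 12.** *The largest RTD of a finite class with DS dimension one and graph dimension at most $g$ is $\Theta(g^2)$ as $g\to\infty$.*

The upper bound is Proposition 5. For the lower bound, we use erasures to control the graph dimension. They are governed by the acceptance rule of Chen, Liang and Wang. We state exactly what we take from their work.

**Fact 13** ([CLW26]). *There is a constant $K$ such that the following objects exist whenever $n$ is the ninth power of a sufficiently large integer.*

*There are $L=n^2$ levels, split into $n$ blocks of $n$ consecutive levels, a finite set of colors, and disjoint finite address sets $A_1,\dots,A_L$. Put $H_0=\{*\}$, $H_i=A_i\times H_{i-1}$ and $X=H_L$. Each $a\in A_i$ has a set $\mathrm{Br}(a)\subseteq A_i\setminus\{a\}$ of at least two branches, an element $t(a)\in H_{i-1}$, and a color $\chi(a)$. A word is a sequence of (level, color) pairs with strictly increasing levels. Each $x\in X$ accepts certain words, and the following hold.*

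- *(a) For every $p\in A_i$, $h\in H_{i-1}$ and color $\gamma$, some $a$ has $p\in\mathrm{Br}(a)$, $t(a)=h$ and $\chi(a)=\gamma$.*
- *(b) At most one address reaches any two given distinct addresses.*
- *(c) Every point accepts the empty word and every prefix of a word that it accepts.*
- *(d) If $x$ accepts $P$ and all levels of $P$ lie below the block of $i$, then $x$ accepts $P\cdot(i,\gamma)$ for every color $\gamma$.*
- *(e) Given a level $i$ and fewer than $n$ pairs $(x,P)$, where $x$ accepts $P$ and all levels of $P$ are below $i$, there is one color $\gamma$ such that each $x$ accepts the corresponding $P\cdot(i,\gamma)$.*
- *(f) The binary class $\{f_R:R\in X\}$ defined below has VC dimension at most $Kn$.*

*The route of $x=(x_L,\dots,x_1,*)$ under $R$ starts at level $L$ in state $R$. From state $(a,h)$ at level $i$, it moves to state $h$ if $x_i=a$. It moves to state $t(a)$ and records $(i,\chi(a))$ if $x_i\in\mathrm{Br}(a)$. Otherwise it fails. We set $f_R(x)=1$ exactly when the route reaches level zero and $x$ accepts the recorded word, listed by increasing level.*

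Properties (a) and (b) are their Lemma 3.2. Properties (d) and (e) and acceptance of the empty word come from their Definition 3.6. Closure under prefixes holds for the rule built in their Section 5, where appending a pair retains all earlier tests. Property (f) is their main estimate, which we do not reprove.

We now define a multiclass version. For each address $a$, fix two distinct branches $p_a,p'_a$. For a point $x$ and a label $y$, define a set $\Gamma(x,y)$ of at most two *guards* by

$$\Gamma(x,*)=\{x\},\qquad \Gamma(x,\langle a\rangle)=\big\{(x_L,\dots,x_{i+1},p,t(a)):p\in\{p_a,p'_a\}\big\}\quad\text{for }a\in A_i.$$

For $x\in X$ and $Q\in H_i$, we define a pair $v_i(Q,x)$ consisting of a label and a word. At level zero it is the label $*$ with the empty word. For $Q=(a,h)$ there are three cases.

1. If $x_i=a$, set $v_i(Q,x)=v_{i-1}(h,x)$.
2. If $x_i\in\mathrm{Br}(a)$, write $v_{i-1}(t(a),x)=(y,P)$. If every guard in $\Gamma(x,y)$ accepts $P\cdot(i,\chi(a))$, set $v_i(Q,x)=(y,P\cdot(i,\chi(a)))$.
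3. In all remaining cases, set $v_i(Q,x)=(\langle a\rangle,(i,\chi(a)))$. We call this a *restart*.

Let $c_R(x)$ be the label in $v_L(R,x)$, and put $\mathcal E=\{c_R:R\in X\}$. We will use two immediate properties.

- Whenever $v_i(Q,x)=(y,P)$, all guards in $\Gamma(x,y)$ accept $P$. For a restart this follows from (c) and (d).
- If $x_i\ne a$, then $v_i((a,h),x)$ does not depend on $h$, and its word ends at level $i$.

**Lemma 14.** *$\mathrm{DS}(\mathcal E)\le1$ and $\mathrm{GD}(\mathcal E)=O(n)$.*

*Proof.* Fix the coordinates of $x$ above level $i$. The labels of $v_i$ then form a table whose rows are indexed by $H_i$ and whose points are the remaining coordinates. This table is an extension, with erasures, of the level $i-1$ tables obtained by also fixing $x_i$. Here $t(a,p)=t(a)$, and (U) follows from (b). Lemma 7 and induction give $\mathrm{DS}(\mathcal E)\le1$.

For the graph dimension, we claim that for each $x$ and $y$ the set $\{R:c_R(x)=y\}$ is either empty or equal to

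$$\{R:\ f_R(u)=1\text{ for all }u\in\Gamma(x,y)\}.\tag{2}$$

The label is $*$ exactly when the route reaches level zero and no restart occurs. By (c), this is equivalent to $f_R(x)=1$.

Now let $y=\langle a\rangle$ with $a\in A_i$. Then $c_R(x)=y$ holds exactly when:

- (i) the route arrives at level $i$ in a state with first entry $a$;
- (ii) a restart occurs there;
- (iii) no restart occurs above level $i$.

Given (i), condition (ii) depends only on $a$ and $x$. If it fails, the set is empty, so assume it holds. By (c), condition (iii) then says that both guards accept $(i,\chi(a))\cdot P'$, where $P'$ is the word recorded above level $i$.

Above level $i$, both guards follow the route of $x$. If (i) holds, they then branch at $a$ and agree with the resulting state $t(a)$ at all lower levels. Their routes succeed and record exactly $(i,\chi(a))\cdot P'$. Conversely, if both routes succeed, the first entry of the state at level $i$ reaches both $p_a$ and $p'_a$. By (b) it is $a$, so (i) holds. This proves the claim.

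Suppose that $m$ points, with some labeling, exhibit all $2^m$ agreement patterns. By (2), these patterns are determined by the values of $f_R$ on at most $2m$ guards. Put $D=\lceil Kn\rceil$. If $m\ge D$, then (f) and the Sauer–Shelah lemma give $2^m\le(2em/D)^D$. Hence $m<5D$. □

The teaching bound adapts the argument of [CLW26, Lemma 3.7], applied to the guards instead of the examples.

**Lemma 15.** *$\mathrm{TS}_{\min}(\mathcal E)\ge n^2/2$.*

*Proof.* Fix $R=(r_L,\dots,r_1,*)$ and $S\subseteq X$ with $|S|<n^2/2$. Let $j(x)$ be the highest level at which $x$ differs from $R$, with $j(R)=0$. Some block $I$ contains $j(x)$ for fewer than $n/2$ points $x\in S$. Choose a level $i\in I$ different from every $j(x)$, and let $h=(r_{i-1},\dots,r_1,*)$.

For each $x\in S$ with $j(x)<i$, write

$$(y_x,P_x)=v_L(R,x)=v_{i-1}(h,x).$$

The word $P_x$ is empty if $j(x)=0$, and otherwise ends at level $j(x)$.

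There is a color $\gamma$ such that, for all these $x$, every guard in $\Gamma(x,y_x)$ accepts $P_x\cdot(i,\gamma)$. When $j(x)\notin I$, any color works by (d). The other points have fewer than $n$ guards in total, so (e) applies.

By (a), choose $a$ with $r_i\in\mathrm{Br}(a)$, $t(a)=h$ and $\chi(a)=\gamma$. Obtain $R'$ from $R$ by replacing $r_i$ with $a$. We check that $c_{R'}$ and $c_R$ agree on $S$.

- If $j(x)>i$, the value computed at level $j(x)$ does not depend on the lower entries of the state. The label is unchanged.
- If $j(x)<i$, the computation under $R'$ branches at level $i$ into the state $h$. By the choice of $\gamma$, it keeps the label $y_x$.

It remains to show that the two concepts differ. We have $a\notin\mathrm{Br}(r_i)$, since otherwise both $a$ and $r_i$ would reach the pair $\{a,r_i\}$, contrary to (b). At the point $R'$ we therefore have $c_R(R')=\langle r_i\rangle$, while $c_{R'}(R')=*$. So $S$ is not a teaching set for $c_R$. □

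*Proof of Theorem 12.* Consecutive ninth powers have bounded ratio. So for large $g$ we can choose $n=\Theta(g)$ as in Fact 13 with $\mathrm{GD}(\mathcal E)\le g$. By Lemmas 14 and 15, $\mathcal E$ has DS dimension one and $\mathrm{RTD}(\mathcal E)\ge\mathrm{TS}_{\min}(\mathcal E)=\Omega(g^2)$. Proposition 5 gives the matching upper bound. □

## 5 Conclusion and Open Problem

When the number of labels is unrestricted, neither learnability nor a sample compression scheme of constant size bounds the cost of collusion-free batch teaching. For finite classes of DS dimension one, the worst-case RTD is $\Theta(\log\log|\mathcal C|)$ as a function of the class size and $\Theta(g^2)$ as a function of the graph dimension.

Our lower bounds need growing label sets. They do not settle the binary question of [CCT16] about the largest RTD at VC dimension two. Theorem 3 is proved only for DS dimension one.

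The worst-case RTD is $\Theta(d^2)$ for two labels and dimension $d$. For $q$ labels and dimension one it is $\Theta(\log\log q)$, by Theorems 3 and 6, since $\mathcal C_k$ uses at most $|\mathcal C_k|$ labels. We have not determined how these two costs combine:

*What is the largest RTD of a finite class of DS dimension $d$ with $q$ labels, as a joint function of $d$ and $q$?*
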